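\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xh}{\hat{\mathbf{x}}}
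\newcommand{\Jb}{\overline{J}}

\begin{document}

\title{\LARGE \bf A Short Proof of Concavity for Active State Tracking\\
with Sensing Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In active state tracking, a controller chooses how to observe a hidden process
and pays for its choice. Zois and Mitra studied the finite--horizon problem in
which a finite--state Markov chain is seen through one of finitely many
non--degenerate Gaussian kernels, and the error of a Kalman--like estimator is
weighed against a sensing cost. Their main theorem states that the cost--to--go
function is concave in the predicted belief state, for two states and scalar
measurements. This note gives a short, self--contained proof. By the
orthogonality principle, the current cost is a minimum of linear functions of
the belief. Concavity can then be read off the dynamic programming recursion,
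once it is written for unnormalized beliefs. No derivatives or case distinctions
are needed, and the same proof covers any finite number of states and vector
measurements.
\end{abstract}

\section{Introduction}

Active state tracking is the problem of following a hidden state when the
observer can decide, from past data, which measurement to take next. It arises
for instance in body sensing, where a phone infers the activity of its owner and
spends energy on every sample it requests. Such problems are modeled as
partially observable Markov decision processes (POMDPs). Concavity of the
cost--to--go function is their basic structural property, since it guarantees
that a more informative measurement cannot raise the expected future cost.

We consider the POMDP of Zois and Mitra \cite{ZM14}, whose cost is built on the
Kalman--like estimator of \cite{ZLM14}.\footnote{A journal version of
\cite{ZM14} appeared as \cite{ZM17}; we have not consulted its full text. All
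numbering and comparisons refer to \cite{ZM14}.} The gain of this estimator
depends on the belief through a matrix inverse, so the current cost is
non--linear. The main theorem of that work \cite[Theorem 3]{ZM14} asserts that
the cost--to--go function is concave for two states and scalar measurements. Our
proof departs from the original in three respects:
\begin{enumerate}
\item[i.] In \cite[Appendices B and C]{ZM14}, the current cost is reduced to a
trace, and then to a rational function of one variable. Four cases are treated,
two of them by computing second derivatives. We replace all of this by
completing one square.
\item[ii.] The induction in \cite[Appendix D]{ZM14} carries the normalizing
constants of Bayes' rule through the concavity inequality. We drop the
normalization, which makes the belief update linear.
\item[iii.] Our argument does not use the number of states or the dimension of
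the measurements. It therefore also proves the general concavity of the current
cost, which \cite[Remark 2]{ZM14} reports on numerical evidence.
\end{enumerate}

For POMDPs with linear costs, concavity goes back to {\AA}str\"om
\cite{Astrom69} and to Smallwood and Sondik \cite{SS73}. The unnormalized
recursion is a standard device in that setting; see
\cite[Theorem IV.1]{Krishnamurthy17}. For non--linear costs, it is known that a
concave current cost yields a concave value function \cite{Araya10},
\cite[Theorem III.1]{Krishnamurthy17}. A result of this type can stand in for
the induction of \cite{ZM14}, and this gives the shortest earlier route to the
theorem that we know. However, it takes concavity of the current cost as a
hypothesis, so the calculations in item i remain. In contrast, we remove those
calculations, and we prove the induction step as well.

The facts about estimation behind our proof are also classical. The
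orthogonality principle characterizes the affine estimator with the least
mean--squared error (MSE) \cite{KSH00}, and \cite{ZLM14} already notes that its
estimator is optimal among those of Kalman--like form. A minimal Bayes risk is
concave in the prior because it is an infimum of linear functions
\cite{DeGroot70}; for concavity of the unrestricted minimum MSE, see
\cite{GWSV11}. Our contribution is to observe that these facts apply to the cost
of \cite{ZM14}: the gain depends on the belief, but the class of estimators
within which it is optimal does not.

Sections \ref{sec:PD} and \ref{sec:OSS} recall the model and its dynamic
programming (DP) recursion. Section \ref{sec:MR} states the results, and Section
\ref{sec:C} concludes. Appendices \ref{ap:lemma} and \ref{ap:theorem} contain
the entire proof of the theorem, which relies on no cited result.

\textbf{Notation}. Vectors are columns, $\be_1,\dotsc,\be_n$ is the standard
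basis of $\mathbb{R}^n$, $\one$ is the all--ones vector, and $\norm{\cdot}$ is
the Euclidean norm. We write
$\mathcal{C}=[0,\infty)^n\setminus\{\mathbf{0}\}$ for the convex cone of
unnormalized beliefs and $\mathcal{P}=\{\bp\in\mathcal{C}:\one^T\bp=1\}$ for the
probability simplex.

\section{Problem Definition}\label{sec:PD}

The definitions in this section and the next are those of \cite{ZM14}. Time
indices are omitted where possible.

\subsection{System Model}

The state $\bx_k$ is a Markov chain on $\{\be_1,\dotsc,\be_n\}$. Column $i$ of
its transition matrix $\bP$ is the law of $\bx_{k+1}$ given $\bx_k=\be_i$, so
$\one^T\bP=\one^T$. Before time $k$, the controller picks an input $\bu$ from a
finite set $\mathcal{U}$. Given $\bx_k=\be_i$, this input and the past, the
measurement $\by_k$ has the Gaussian density $f(\by|\be_i,\bu)$ with mean
$\mathbf{m}_i^{\bu}$ and covariance $\bQ_i^{\bu}$. Its dimension may depend on
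$\bu$. Each $\bQ_i^{\bu}$ is positive definite, as the existence of the density
requires.

\subsection{Review of Kalman--like Estimator}

The \emph{predicted belief state} $\bp=\bp_{k|k-1}\in\mathcal{P}$ is the law of
$\bx_k$ given the earlier measurements and inputs. For fixed $\bp$ and $\bu$,
put
\[
\bSig=\diag(\bp)-\bp\bp^T,\qquad
\bM=[\mathbf{m}_1^{\bu},\dotsc,\mathbf{m}_n^{\bu}],\qquad
\widetilde{\bQ}=\sum_{i=1}^n p_i\bQ_i^{\bu}.
\]
The Kalman--like estimate of the state from the measurement $\by$ is
\begin{equation}\label{eq:filter}
\xh=\bp+\bG(\by-\bM\bp),\qquad
\bG=\bSig\bM^T\big(\bM\bSig\bM^T+\widetilde{\bQ}\big)^{-1}.
\end{equation}
The inverse exists for every $\bp\in\mathcal{P}$, because $\widetilde{\bQ}$ is
positive definite.

\subsection{Optimization Problem}

Input $\bu$ has a sensing cost $c(\bu)\in[0,1]$. For a fixed weight
$\lambda\in[0,1]$, the \emph{current cost} is
\begin{equation}\label{eq:cost}
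\ell(\bp,\bu)=(1-\lambda)\,\bp^T\mathbf{h}(\bp,\bu)+\lambda c(\bu),
\end{equation}
where
\begin{equation}\label{eq:h}
h_i(\bp,\bu)=1-\tr\big(\bG^T\bG\bQ_i^{\bu}\big)
-\norm{\bp+\bG(\mathbf{m}_i^{\bu}-\bM\bp)}^2,\qquad i=1,\dotsc,n.
\end{equation}
The controller minimizes $\E\{\sum_{k=1}^L\ell(\bp_{k|k-1},\bu_{k-1})\}$ over a
finite horizon $L$.

\section{Optimal Sensing Strategy}\label{sec:OSS}

Let $\br(\by,\bu)=\diag(f(\by|\be_1,\bu),\dotsc,f(\by|\be_n,\bu))$. By Bayes'
rule, the next predicted belief state is
\[
\bPhi(\bp,\bu,\by)=\frac{\bP\br(\by,\bu)\bp}{\one^T\br(\by,\bu)\bp}.
\]
The \emph{cost--to--go functions} of \cite[Eqs. (10) and (11)]{ZM14} are defined
by $\Jb_{L+1}=0$ and, for $k=L,\dotsc,1$,
\begin{equation}\label{eq:DP}
\Jb_k(\bp)=\min_{\bu\in\mathcal{U}}\bigg[\ell(\bp,\bu)
+\int\one^T\br(\by,\bu)\bp\;\Jb_{k+1}\big(\bPhi(\bp,\bu,\by)\big)\,d\by\bigg].
\end{equation}
An optimal strategy selects a minimizing input at each step.

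\begin{rmk}
The integrals are finite and each $\Jb_k$ is continuous on $\mathcal{P}$.
Indeed, $\ell(\cdot,\bu)$ is continuous. If $\Jb_{k+1}$ is continuous, then the
integrand is continuous and bounded in absolute value by
$\max|\Jb_{k+1}|\sum_i f(\by|\be_i,\bu)$, so dominated convergence applies.
\end{rmk}

\section{Main Results}\label{sec:MR}

Throughout this section, the model is that of Section \ref{sec:PD}, with any
finite number of states and measurements of any finite dimension.

\subsection{Structural Properties}

We first express the current cost as a minimum of linear functions. For an input
$\bu$ and an affine estimator
$\bz(\by)=\mathbf{b}+\mathbf{K}\by\in\mathbb{R}^n$, define the vector
$\ba(\bu,\bz)\in\mathbb{R}^n$ by
\[
a_i(\bu,\bz)=(1-\lambda)\int\norm{\be_i-\bz(\by)}^2f(\by|\be_i,\bu)\,d\by
+\lambda c(\bu).
\]
No belief enters this definition.

\begin{lem}\label{lem:min}
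For all $\bp\in\mathcal{P}$ and $\bu\in\mathcal{U}$,
\[
\ell(\bp,\bu)=\min_{\bz\ \mathrm{affine}}\ba(\bu,\bz)^T\bp.
\]
In particular, $\ell(\cdot,\bu)$ is concave on $\mathcal{P}$.
\end{lem}

\begin{IEEEproof}
See Appendix \ref{ap:lemma}.
\end{IEEEproof}

Thus, if the choice of an affine estimator is regarded as part of the control,
the cost becomes linear in the belief. This leads directly to the theorem.

\begin{thm}\label{thm:main}
For $k=1,\dotsc,L$, the function $\Jb_k$ defined by \eqref{eq:DP} is concave on
$\mathcal{P}$.
\end{thm}

\begin{IEEEproof}
See Appendix \ref{ap:theorem}.
\end{IEEEproof}

\begin{rmk}
The case of two states and scalar measurements is \cite[Theorem 3]{ZM14}.
\end{rmk}

\subsection{Passive versus Active Sensing}

Concavity is used in \cite[Corollary 1]{ZM14} to give conditions under which a
single input is always optimal. With Theorem \ref{thm:main}, the same conditions
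suffice for $n$ states and vector measurements. The deduction is the usual one
by Jensen's inequality; compare \cite[Theorem VI.1]{Krishnamurthy17}.

\begin{defn}[Blackwell ordering \cite{Blackwell53}]
Input $\bu$ is \emph{less informative} than $\bu^*$ if there is a Markov kernel,
the same for all $i$, that maps the law $f(\cdot|\be_i,\bu^*)$ to the law
$f(\cdot|\be_i,\bu)$.
\end{defn}

\begin{cor}\label{cor:passive}
Let $\bu^*\in\mathcal{U}$. Suppose that every $\bu\in\mathcal{U}$ is less
informative than $\bu^*$ and satisfies
$\ell(\cdot,\bu)\geqslant\ell(\cdot,\bu^*)$ on $\mathcal{P}$. Then $\bu^*$
attains the minimum in \eqref{eq:DP} for all $k$ and $\bp$.
\end{cor}

\begin{IEEEproof}
See Appendix \ref{ap:passive}.
\end{IEEEproof}

\section{Conclusions}\label{sec:C}

The estimation cost of \cite{ZM14} is the least MSE attainable by an affine
estimator, and hence a minimum of linear functions of the belief. Together with
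the linearity of the unnormalized belief update, this proves that the
finite--horizon cost--to--go function is concave. The restriction to two states
and scalar measurements is unnecessary, both for this theorem and for the
resulting condition for passive sensing.

\appendices

\section{Proof of Lemma \ref{lem:min}}\label{ap:lemma}

Let $\bx$ have law $\bp$, and let $\by$ be its measurement under $\bu$. Given
$\bx=\be_i$, the estimate $\xh$ has mean $\bp+\bG(\mathbf{m}_i^{\bu}-\bM\bp)$
and covariance $\bG\bQ_i^{\bu}\bG^T$. So \eqref{eq:h} says that
$\bp^T\mathbf{h}=1-\E\norm{\xh}^2$.

The state $\bx$ has mean $\bp$ and covariance $\bSig$. Also $\by=\bM\bx+\bv$,
where $\E\{\bv|\bx\}=\mathbf{0}$ and $\Cov(\bv)=\widetilde{\bQ}$. By
\eqref{eq:filter}, the error $\bx-\xh$ therefore has mean zero, and
\[
\Cov(\bx-\xh,\by)=\bSig\bM^T-\bG\big(\bM\bSig\bM^T+\widetilde{\bQ}\big)
=\mathbf{0}.
\]
Hence $\E\{\bx^T\bz\}=\E\{\xh^T\bz\}$ for every affine $\bz=\bz(\by)$. Since
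$\norm{\bx}=1$,
\[
\E\norm{\bx-\bz}^2=1-2\,\E\{\xh^T\bz\}+\E\norm{\bz}^2
=\bp^T\mathbf{h}+\E\norm{\bz-\xh}^2.
\]
Multiplying by $1-\lambda$ and adding $\lambda c(\bu)$ gives
$\ba(\bu,\bz)^T\bp\geqslant\ell(\bp,\bu)$, with equality for the affine
estimator $\bz=\xh$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}\label{ap:theorem}

Extend $\Jb_k$ to the cone $\mathcal{C}$ by
$V_k(\bq)=(\one^T\bq)\,\Jb_k(\bq/\one^T\bq)$. Since $\one^T\bP=\one^T$, the
integrand in \eqref{eq:DP} equals $V_{k+1}(\bP\br(\by,\bu)\bp)$. Lemma
\ref{lem:min} then gives
\begin{equation}\label{eq:cone}
V_k(\bq)=\min_{\bu,\,\bz}\bigg[\ba(\bu,\bz)^T\bq
+\int V_{k+1}\big(\bP\br(\by,\bu)\bq\big)\,d\by\bigg]
\end{equation}
for $\bq\in\mathcal{P}$. Both sides are positively homogeneous of degree one, so
\eqref{eq:cone} holds on all of $\mathcal{C}$.

The function $V_{L+1}=0$ is concave. If $V_{k+1}$ is concave, then each bracket
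in \eqref{eq:cone} is concave in $\bq$, because $\bq\mapsto\bP\br(\by,\bu)\bq$
is linear and maps $\mathcal{C}$ into itself. Their pointwise minimum $V_k$ is
then concave too. By backward induction, every $V_k$ is concave, and so is its
restriction $\Jb_k$ to $\mathcal{P}$. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor:passive}}\label{ap:passive}

Fix $\bp$ and $\bu$. Draw $\bx$ from $\bp$, let $\by^*$ be its measurement under
$\bu^*$, and pass $\by^*$ through the Markov kernel to obtain a measurement
$\by$ under $\bu$. Since $\bx$ and $\by$ are independent given $\by^*$,
\[
\bPhi(\bp,\bu,\by)=\bP\,\E\{\bx|\by\}
=\E\big\{\bP\,\E\{\bx|\by^*\}\,\big|\,\by\big\}
=\E\{\bPhi(\bp,\bu^*,\by^*)\,|\,\by\}.
\]
As $\Jb_{k+1}$ is continuous and concave, Jensen's inequality yields
\[
\E\{\Jb_{k+1}(\bPhi(\bp,\bu,\by))\}\geqslant
\E\{\Jb_{k+1}(\bPhi(\bp,\bu^*,\by^*))\}.
\]
These are the integrals in \eqref{eq:DP} for $\bu$ and $\bu^*$. Adding
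$\ell(\bp,\bu)\geqslant\ell(\bp,\bu^*)$ proves the claim. \hfill$\blacksquare$

\end{document}
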